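# A SHORT PROOF OF THE POTRA–PTÁK THEOREM ON NEWTON'S METHOD WITHOUT INVERSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A majorant of an iterative process is a process on the real line whose steps are at least as long. A convergent majorant yields convergence and error estimates together. If it is itself an instance of the given process, the estimates cannot be improved.

The process considered here is Newton's method with the inverse of the derivative replaced by an approximation that is updated at each step. It goes back to Ulm [16]; see also [2], [9], [11], [12], [13]. Potra and Pták [14, Theorem 3.2] used nondiscrete induction to obtain error estimates for it which are sharp at every step. They assume a Lipschitz derivative on a sufficiently large ball, an approximate left inverse with error less than one, and an inequality of Kantorovich type. Later studies of the method and its variants use recurrence relations or Kantorovich majorization, often under other smoothness conditions [1], [4], [6], [7], [8].

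This note gives a short, self-contained proof of the Potra–Pták theorem, including the case of equality in the Kantorovich condition. The printed statement contains two misprints, one in the radius and one in the direction of an inequality. We prove the corrected statement and justify both corrections at the end.

Let $X$ and $Y$ be Banach spaces, $U\subset X$, and let $f:U\to Y$ be Fréchet differentiable. Starting from $x_0\in U$ and $G_0=G\in B(Y,X)$, the process is

$$G_{n+1}=(2-G_nf'(x_n))\,G_n,\qquad x_{n+1}=x_n-G_{n+1}f(x_n).\tag{1}$$

We follow the mappings $F_n=G_{n+1}f:U\to X$ instead of the operators $G_n$. They satisfy

$$x_{n+1}=x_n-F_n(x_n),\qquad F_{n+1}=(2-F_n'(x_{n+1}))\,F_n.\tag{2}$$

Thus two operations on a pair $(F,x)$ alternate. One moves the point and keeps the mapping, and the other changes the mapping and keeps the point. The proof rests on the observation that *each operation, taken alone, preserves the same comparison with a multiple of a fixed parabola*.

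This removes most of the apparatus of [14]. We need no induction theorem, no functional equations for the estimate function, and no operator identities linking successive steps. The rate of convergence of [14] plays no part in the convergence proof and serves only to put the final estimate into its original form. We also verify two points left implicit in [14]: the iterates stay in $U$, and their limit solves $Gf(x)=0$.

Several ingredients are borrowed. The majorant principle is Kantorovich's [10]; see [5] for a modern account and [6] for its use with Ulm's method. The parabola and the three quantities to be estimated appear in [14]. Absorbing a linear factor into the mapping, which leaves the Newton correction unchanged, is familiar from the affine invariant theory [3]. The comparison above is with [14] only, since the full texts of the other works on (1) were not available to me.

The only operator theory we need is the following lemma, whose identity underlies the iteration of Schulz [15].

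**1.1.** *Let $T\in B(X,X)$ and $|1-T|\le e<1$. Then $T$ and $2-T$ are invertible, and*

$$|T^{-1}|\le\frac1{1-e},\qquad |2-T|\le 1+e,\qquad |1-(2-T)T|\le e^2 .$$

Proof. Use the Neumann series, the triangle inequality and the identity $1-(2-T)T=(1-T)^2$. ∎

## 2. MAJORANTS

Fix $a\ge0$ and put $p(t)=\frac12(t^2-a^2)$. Call a pair of numbers $(g,t)$ *admissible* if $t>a$ and $0<gt\le1$. For such a pair

$$0<gp(t)\le p(t)/t<t-a.\tag{3}$$

Hence $u=t-gp(t)$ satisfies $a<u<t$, and

$$\int_u^t(1-g\tau)\,d\tau=t-u-gp(t)+gp(u)=gp(u).\tag{4}$$

The pair $(g,u)$ is again admissible. So is $((2-gt)g,\,t)$, because $1-(2-gt)gt=(1-gt)^2$.

Let $F:U\to X$ be Fréchet differentiable and let $(g,t)$ be admissible. We write $(F,x)\prec(g,t)$ if $U$ contains the closed ball with centre $x$ and radius $t-a$, and

$$|F(x)|\le gp(t),\qquad |1-F'(x)|\le1-gt,\qquad \operatorname{Lip}F'\le g.\tag{5}$$

Here Lip denotes the Lipschitz constant on $U$. The right-hand sides are the values of the left-hand sides for the real function $gp$ at the point $t$.

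**2.1.** *If $(F,x)\prec(g,t)$, then*

(i) $\ (F,\ x-F(x))\prec(g,\ t-gp(t))$,

(ii) $\ ((2-F'(x))F,\ x)\prec((2-gt)g,\ t)$.

Proof. (i) Put $y=x-F(x)$ and $u=t-gp(t)$. Since $|y-x|\le t-u$, the ball of radius $u-a$ about $y$ lies in the ball of radius $t-a$ about $x$. For $0\le\theta\le1$ let $z=x+\theta(y-x)$ and $\tau=t+\theta(u-t)$. Then

$$|1-F'(z)|\le 1-gt+g(t-\tau)=1-g\tau .$$

At $\theta=1$ this is the required bound for $|1-F'(y)|$. Integrating it along the segment and using (4), we get

$$|F(y)|=|F(y)-F(x)-(y-x)|\le\int_u^t(1-g\tau)\,d\tau=gp(u).$$

The Lipschitz condition is unchanged.

(ii) Apply 1.1 with $T=F'(x)$ and $e=1-gt$. The first and third bounds in (5) are multiplied by $2-gt$, and the second becomes $(1-gt)^2=1-(2-gt)gt$. ∎

## 3. THE ALGORITHM

To state the theorem in its original form we recall the notation of [14]. For $r>0$ and $0\le e<1$, let $\xi$ be the unique positive root of $(1-e^2)(\xi^2-a^2)=2r\xi$. Define $w(r,e)=(r',e')$ by

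$$e'=e^2+(1-e^2)\,r/\xi,\qquad r'=\tfrac12\,r\,(1+e')(e^2+e').$$

Let $s(r,e)$ be the sum of the first components of the iterates $w^n(r,e)$, $n\ge0$. The mapping $w$ is the composite of the two scalar operations of 2.1, written in other coordinates.

**3.1.** *For an admissible pair put $J(g,t)=\big(gp(t),\,(1-gt)^{1/2}\big)$ and $u=t-gp(t)$. Then*

$$w(J(g,t))=J((2-gu)g,\ u).$$

Proof. For $(r,e)=J(g,t)$ we have $\xi=t$, so $e'=1-gt+gr=1-gu$. This is the nonnegative square root of $1-(2-gu)gu$. The integral in (4) is the area $\frac12r(e^2+e')$ of a trapezium, so $r'=(2-gu)\,gp(u)$. ∎

**3.2. Theorem.** *Let $X$, $Y$ be Banach spaces, $U$ a neighbourhood of $x_0\in X$, and $f:U\to Y$ a Fréchet differentiable mapping. Let $G\in B(Y,X)$ and numbers $k\ge0$, $0\le e_0<1$, $g_0>0$, $r_0>0$ be such that*

1° *$|f'(x)-f'(y)|\le k|x-y|$ for all $x,y\in U$;*

2° *with $G_1=(2-Gf'(x_0))G$,*

$$|1-Gf'(x_0)|\le e_0,\qquad k|G_1|\le g_0,\qquad |G_1f(x_0)|\le r_0;$$

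3° *$(1-e_0^2)^2\ge2r_0g_0$;*

4° *$U$ contains the closed ball with centre $x_0$ and radius*

$$m=\frac{1-e_0^2}{g_0}-a,\qquad\text{where}\quad a=\frac1{g_0}\big((1-e_0^2)^2-2g_0r_0\big)^{1/2}.$$

*Then the process* (1) *is well defined, the points $x_n$ converge to a point $x_*$ with $Gf(x_*)=0$ and $|x_*-x_0|\le m$, and*

$$|x_*-x_n|\le s(w^n(r_0,e_0)),\qquad n=0,1,2,\dots\tag{6}$$

Proof. Put $t_0=(1-e_0^2)/g_0$. Then $(g_0,t_0)$ is admissible, and

$$g_0p(t_0)=r_0,\qquad 1-g_0t_0=e_0^2,\qquad t_0-a=m.$$

By 1.1, the mapping $F_0=G_1f$ satisfies $|1-F_0'(x_0)|\le e_0^2$. The hypotheses therefore give $(F_0,x_0)\prec(g_0,t_0)$. Define

$$t_{n+1}=t_n-g_np(t_n),\qquad g_{n+1}=(2-g_nt_{n+1})\,g_n .$$

Applying the two parts of 2.1 alternately, we see that the process (2) is well defined and that, for all $n$,

$$(F_n,x_n)\prec(g_n,t_n),\qquad (F_n,x_{n+1})\prec(g_n,t_{n+1}).\tag{7}$$

In particular $|x_{n+1}-x_n|\le g_np(t_n)=t_n-t_{n+1}$. By admissibility, the $t_n$ decrease and exceed $a$, while the $g_n$ do not decrease. Thus $g_0p(t_n)\le t_n-t_{n+1}\to0$, and so $t_n\to a$. Hence $x_n$ converges to some $x_*$, with

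$$|x_*-x_n|\le t_n-a.\tag{8}$$

For $n=0$ this gives $|x_*-x_0|\le m$, so $x_*\in U$.

Next we show that $Gf(x_*)=0$. By (7), 1.1 and (3), the equation $F_n'(x_n)h_n=F_n(x_n)$ has a solution with

$$|h_n|\le p(t_n)/t_n<t_n-a .$$

The mapping $F_n$ is $Gf$ multiplied on the left by the operators $2-G_jf'(x_j)$, $0\le j\le n$. These are invertible by 1.1, since $|1-G_jf'(x_j)|<1$ by 2° and the second relation in (7). Cancelling them gives $Gf'(x_n)h_n=Gf(x_n)$. Letting $n\to\infty$, we obtain $Gf(x_*)=0$.

Finally, $(r_0,e_0)=J(g_0,t_0)$, so $w^n(r_0,e_0)=J(g_n,t_n)$ by 3.1. The first component of this pair is $t_n-t_{n+1}$. Therefore $s(w^n(r_0,e_0))=t_n-a$, and (8) is (6). ∎

**Remarks.** 1. The estimates are attained for every permitted choice of $e_0,g_0,r_0$. Take $X=Y=U=\mathbb R$, $f=p$, $k=1$, $x_0=t_0$ and $G=(1-e_0)/t_0$. Then $G_{n+1}=g_n$, $x_n=t_n$ and $x_*=a$.

2. The radius printed in [14] is $m-2r_0/(1-e_0^2)$. This number is never positive, because $m=2r_0/(1-e_0^2+g_0a)$, and Remark 1 shows that no radius smaller than $m$ can be correct. Also, (6) is printed there with $\ge$, which fails for $f(x)=x$, $G=1$, $x_0=0$. The ranges of $e_0,g_0,r_0$ stated in 3.2 are implicit in [14], where they are needed to define $w(r_0,e_0)$ and $m$.

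## References

[1] *I. K. Argyros:* On Ulm's method using divided differences of order one, Numer. Algorithms *52* (2009), 295–320.

[2] *W. Burmeister:* Inversionsfreie Verfahren zur Lösung nichtlinearer Operatorgleichungen, ZAMM *52* (1972), 101–110.

[3] *P. Deuflhard, G. Heindl:* Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. *16* (1979), 1–10.

[4] *J. A. Ezquerro, M. A. Hernández:* The Ulm method under mild differentiability conditions, Numer. Math. *109* (2008), 193–207.

[5] *O. P. Ferreira, B. F. Svaiter:* Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[6] *A. Galperin:* Iterative methods without inversion, CRC Press 2016.

[7] *A. Galperin, Z. Waksman:* Ulm's method under regular smoothness, Numer. Funct. Anal. Optimiz. *19* (1998), 285–307.

[8] *J. M. Gutiérrez, M. A. Hernández, N. Romero:* A note on a modification of Moser's method, J. Complexity *24* (2008), 185–197.

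[9] *O. H. Hald:* On a Newton-Moser type method, Numer. Math. *23* (1975), 411–426.

[10] *L. V. Kantorovich, G. P. Akilov:* Functional analysis in normed spaces, Pergamon Press 1964.

[11] *H.-J. Kornstaedt:* Funktionalungleichungen und Iterationsverfahren, Aequationes Math. *13* (1975), 21–45.

[12] *J. Moser:* Stable and random motions in dynamical systems, Princeton University Press 1973.

[13] *H. Petzeltová:* Remark on a Newton-Moser type method, Comment. Math. Univ. Carolinae *21* (1980), 719–725.

[14] *F. A. Potra, V. Pták:* Nondiscrete induction and an inversion-free modification of Newton's method, Čas. pěst. mat. *108* (1983), 333–341.

[15] *G. Schulz:* Iterative Berechnung der reziproken Matrix, ZAMM *13* (1933), 57–59.

[16] *S. Ulm:* Iteration methods with successive approximation of the inverse operator (Russian), Eesti NSV Tead. Akad. Toimetised Füüs.-Mat. *16* (1967), 403–411.
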